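# Edge Coresets for Correlation Clustering: Two Clusters Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sample of $\tilde O(n/\varepsilon^2)$ edges preserves the correlation clustering objective of every partition of $n$ vertices up to an $\varepsilon$ fraction of the total weight. Shihab, Akter, and Sharma prove this by computing a VC dimension and invoking VC uniform convergence. We give a proof that needs neither step. Flipping one coin per cluster shows that the sampling error of any clustering is at most three times the largest error of a clustering with at most two clusters. There are only $2^{n-1}$ of those, so Hoeffding's inequality and a union bound finish the proof. The resulting sample size, $\frac{9}{2}(n\ln 2+\ln(1/\delta))/\varepsilon^2$ for failure probability $\delta$, is explicit and has no $\log(1/\varepsilon)$ factor. We also give a one-paragraph proof of the same authors' lower bound for sparse edge observation, improving the ratio from $\Omega(n^{3/2})$ to $\Omega(n^2)$ with the same edge weights.

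## 1 Introduction

In correlation clustering (CC) [3], each pair of $n$ vertices carries a sign and a weight. A partition pays for the positive pairs it separates and the negative pairs it keeps together. An additive edge coreset is a small reweighted set of pairs on which every partition has nearly its original cost. The leading result of Shihab, Akter, and Sharma [9, Theorem 3.2] is that

$$m\ \ge\ C\,\frac{(n-1)\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon^2} \tag{1}$$

pairs, sampled in proportion to their weights, form such a coreset with probability at least $1-\delta$. Here $C$ is a constant, and the permitted error is $\varepsilon$ times the total weight.

The difficulty is that there are $2^{\Theta(n\log n)}$ partitions, so a direct union bound loses a factor of $\log n$. The proof in [9] avoids this loss through the Vapnik–Chervonenkis theorem [10], which rests on symmetrization and the Sauer–Shelah lemma. We show that the direct union bound works once it is taken over *bipartitions*. The cost of any partition is an exact linear combination of costs of bipartitions, with coefficients that do not depend on the instance and have absolute sum at most three.

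**Contributions.** Both proofs are complete as given and use no result of [9].

- **Coresets without VC theory (Section 3).** We prove the coreset theorem from one identity and one union bound, with a smaller sample size than (1) (Theorem 3.1 and Corollary 3.2). The only outside tool is the tail bound for a binomial random variable, whose short proof is in Appendix A.
- **A two-instance lower bound (Section 4).** The lower bound [9, Theorem 5.1] uses a hidden random clique, a conditioning lemma, a balancing argument, and Yao's principle. Two fixed instances that differ in one sign give a stronger bound (Theorem 4.1).

Table 1: Proofs of the coreset guarantee under weight-proportional sampling, for constant $\delta$.

| Route | Sample size | Needed beyond Hoeffding and a union bound |
|---|---|---|
| All partitions | $O(n\log n/\varepsilon^2)$ | nothing, but does not give (1) |
| Classical VC bound, as in [9] | $O(n\log(1/\varepsilon)/\varepsilon^2)$ | VC dimension, symmetrization, Sauer–Shelah |
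| Sharp VC bound, as in [5] | $O(n/\varepsilon^2)$ | VC dimension, symmetrization, covering numbers, chaining |
| Theorem 3.1 | $O(n/\varepsilon^2)$ | one coin per cluster |

The closest earlier work is by Bressan, Cesa-Bianchi, Paudice, and Vitale [5, Section 5]. They showed in 2019 that partitions have VC dimension $n-1$, which is equivalent to [9, Theorem 3.1]. They then obtained an additive approximation from $O(n/\varepsilon^2)$ uniformly sampled pairs through the sharp VC bound [8, Theorem 6.8]. Our rate is therefore available from general theory, and our contribution is the elementary proof.

The ingredients of that proof also have precedents. Randomly merging clusters into two sides is the device Charikar and Wirth [6] use to approximate the maximum-correlation objective. A union bound over cuts is the standard route to additive cut sparsifiers; see, for example, [4, Section 7.1]. Two other familiar reductions lose more in this setting. Passing to $O(1/\varepsilon)$ clusters, as in the approximation scheme of [3], leaves $(1/\varepsilon)^{O(n)}$ candidates. Summing the cuts around individual clusters suits multiplicative cut sparsifiers, which are used for CC in [1], but it incurs one additive error per cluster. We apply the two-sided merge to the *sampling error* and cancel its bias exactly.

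## 2 Preliminaries

An instance $G$ has a set $V$ of $n\ge2$ vertices, and a sign $s_e\in\{+,-\}$ and weight $w_e\ge0$ for each pair $e\in\binom V2$. We assume $W=\sum_e w_e>0$. A clustering $\mathcal C$ is a partition of $V$. Put $\sigma_{\mathcal C}(e)=1$ if $\mathcal C$ separates the endpoints of $e$, and $\sigma_{\mathcal C}(e)=0$ otherwise. The disagreement indicator and the objective are

$$h_{\mathcal C}(e)=\begin{cases}\sigma_{\mathcal C}(e),& s_e=+,\\ 1-\sigma_{\mathcal C}(e),& s_e=-,\end{cases}\qquad\qquad \mathrm{obj}_G(\mathcal C)=\sum_e w_e\,h_{\mathcal C}(e),$$

and $\mathrm{OPT}$ is the minimum objective. A *bipartition* is a clustering with at most two clusters. There are $2^{n-1}$ bipartitions, including the one-cluster partition $\{V\}$.

The *sampled instance* $H$ is formed from $m$ independent draws $e_1,\dots,e_m$ with $\Pr[e_i=e]=w_e/W$. Each draw keeps its sign and contributes weight $W/m$, and repeated draws add up. The sampling error of $\mathcal C$ is

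$$\Delta(\mathcal C)=\mathrm{obj}_H(\mathcal C)-\mathrm{obj}_G(\mathcal C)=W\Big(\frac1m\sum_{i=1}^m h_{\mathcal C}(e_i)-\mathbb E\,h_{\mathcal C}(e_1)\Big).$$

For a fixed $\mathcal C$, the values $h_{\mathcal C}(e_i)$ are i.i.d. Bernoulli variables. Hoeffding's inequality ([7]; Appendix A) therefore gives

$$\Pr\big[\,|\Delta(\mathcal C)|>tW\,\big]\le 2e^{-2mt^2}\qquad\text{for every } t>0. \tag{2}$$

**Example 2.1** (Three clusters from two)**.** On $V=\{a,b,c\}$, for all signs and weights,

$$\mathrm{obj}(a|b|c)=\tfrac12\big(\mathrm{obj}(a|bc)+\mathrm{obj}(b|ac)+\mathrm{obj}(c|ab)-\mathrm{obj}(abc)\big).$$

A sample that is accurate on the four bipartitions is thus accurate on the remaining clustering. Identity (3) below extends this to any number of clusters.

## 3 Bipartitions and Edge Coresets

**Theorem 3.1** (Edge coreset with explicit size)**.** *Let $\varepsilon>0$ and $0<\delta<1$. If*

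$$m\ \ge\ \frac92\cdot\frac{n\ln2+\ln(1/\delta)}{\varepsilon^2},$$

*then with probability at least $1-\delta$, every clustering $\mathcal C$ satisfies $|\mathrm{obj}_H(\mathcal C)-\mathrm{obj}_G(\mathcal C)|\le\varepsilon W$.*

*Proof.* By (2) and a union bound, all $2^{n-1}$ bipartitions have $|\Delta|\le\varepsilon W/3$, except with probability at most $2^ne^{-2m\varepsilon^2/9}\le\delta$. Fix a sample with this property.

Let $\mathcal C$ be any clustering. Send each of its clusters left or right by an independent fair coin, and call the resulting bipartition $\mathcal B$. A pair inside a cluster of $\mathcal C$ is never separated by $\mathcal B$, and any other pair is separated with probability $1/2$. Since $\sigma_{\{V\}}=0$, this says that $\mathbb E_{\mathcal B}\,\sigma_{\mathcal B}=\frac12\sigma_{\mathcal C}+\frac12\sigma_{\{V\}}$. Both objectives are affine functions of $\sigma$, so their difference $\Delta$ obeys the same relation. Rearranged, it reads

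$$\Delta(\mathcal C)=2\,\mathbb E_{\mathcal B}\,\Delta(\mathcal B)-\Delta(\{V\}). \tag{3}$$

Only bipartitions appear on the right, so $|\Delta(\mathcal C)|\le 2\varepsilon W/3+\varepsilon W/3=\varepsilon W$. □

The coins belong to the analysis only. The sampling procedure is exactly that of [9], and the signs, weights, and number of clusters are unrestricted.

**Corollary 3.2** (The coreset theorem of [9])**.** *For $0<\varepsilon\le1/2$, condition (1) with $C=9$ implies the conclusion of Theorem 3.1. More generally, for any cutoff $\varepsilon_0\in[1/2,1)$, the constant $C=9\ln2/\ln(1/\varepsilon_0)$ works for all $0<\varepsilon\le\varepsilon_0$.*

*Proof.* We have $C\ge9$ and $C(n-1)\ln(1/\varepsilon)\ge9(n-1)\ln2\ge\frac92\,n\ln2$. □

The range of $\varepsilon$ is left implicit in [9], but a cutoff is necessary. The factor $\ln(1/\varepsilon)$ vanishes as $\varepsilon\to1$, and no single constant makes (1) sufficient on all of $(0,1)$ (Appendix B). Theorem 3.1 itself needs no cutoff.

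Two further statements accompany the coreset theorem in [9]: the optimality of its rate and the value of the VC dimension. Theorem 3.1 uses neither. We include both so that the whole coreset result is proved here.

**Proposition 3.3** (Optimality of the rate)**.** *For each $n\ge3$ there is an instance on which, whenever $0<\varepsilon<1/2$ and $1\le m\le(n-1)/(225\varepsilon^2)$, some clustering has $|\Delta(\mathcal C)|>\varepsilon W$ with probability at least $1/28$.*

The instance is a positive star, and the clustering cuts off the leaves whose edges were sampled less often than average. A moment calculation, given in Appendix C, replaces the appeal to general VC lower bounds.

**Proposition 3.4** (VC dimension [5, 9])**.** *For every choice of signs, the class $\{h_{\mathcal C}\}$ has VC dimension $n-1$.*

*Proof.* The argument is that of [5, 9]. Signs complement fixed coordinates, so it suffices to consider $\{\sigma_{\mathcal C}\}$. A spanning star is shattered, since any set of its leaves can be split off. Any $n$ edges contain a cycle, and no clustering separates exactly one edge of a cycle. □

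## 4 A Two-Instance Observation Lower Bound

Theorem 3.1 samples in proportion to weight. In the sparse edge-observation model of [9], a randomized algorithm instead sees the signs and weights of a uniformly random set of $m$ pairs, and nothing else about the instance. It then outputs a clustering $\mathcal C$ of $V$, and its expected ratio is $\mathbb E[\mathrm{obj}_G(\mathcal C)]/\mathrm{OPT}$.

**Theorem 4.1** (One heavy edge)**.** *For $n\ge4$ and $M\ge1$ there are two instances, each with weights in $\{1,M\}$ and $\mathrm{OPT}=1$, such that every algorithm observing $m$ uniform pairs has expected ratio at least*

$$\frac M2\left(1-\frac{m}{\binom n2}\right)$$

*on one of them.*

*Proof.* Fix distinct vertices $u,v,a,b$. The pair $uv$ has weight $M$, and it is positive in $G^+$ and negative in $G^-$. All other pairs have weight one; among them, $va$ and $ab$ are positive and the rest are negative. The triangle $vab$ forces cost at least one. Taking $\{a,b\}$ as a cluster, together with $\{u,v\}$ in $G^+$, and leaving all other vertices as singletons violates only $va$. Hence $\mathrm{OPT}=1$ in both instances. Now run the algorithm on both with the same sample and the same internal randomness. With probability $1-m/\binom n2$ the sample misses $uv$, and the two runs return the same clustering. That clustering violates $uv$ in one of the instances. The two expected costs therefore sum to at least $M\big(1-m/\binom n2\big)$. □

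With $M=n^2$, the heavy weight used in [9], the ratio is at least $(1/2-o(1))n^2$ for every $m=o(n^2)$. This contains [9, Theorem 5.1], which gives $\Omega(n^{3/2})$ for $m=o(n)$. Letting $M$ grow shows that no bound on the ratio in terms of $n$ is possible unless every pair is observed.

Hiding one decisive entry is a standard lower-bound idea. For CC, Assadi and Wang [2] use a reduction from OR to show that any finite approximation ratio needs $\Omega(n^2)$ adjacency-list queries to the signed graph. Theorem 4.1 is a weighted version of that idea for uniform observation.

## 5 Limitations and Conclusion

The simplification concerns the coreset theorem and the observation lower bound. The known proof of the VC dimension formula is already a few lines long. We have not shortened it, although the coreset theorem no longer depends on it. We do not revisit the conditional LP-rounding results of [9], which are independent of the theorems treated here, and we have not optimized constants.

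Identity (3) shows that, for any reweighting of a signed graph, the worst error over all clusterings is within a factor of three of the worst error over bipartitions. The linear dependence of the coreset size on $n$ thus follows from counting the subsets of $V$.

## A Proof of the Binomial Tail Bound

We recall the standard proof of (2). Let $X_1,\dots,X_m$ be independent Bernoulli variables with mean $q$, and put

$$\psi(\lambda)=\ln\mathbb E\,e^{\lambda(X_1-q)}=\ln(1-q+qe^\lambda)-\lambda q.$$

Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=r(1-r)\le1/4$, where $r=qe^\lambda/(1-q+qe^\lambda)$. Hence $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$. Apply Markov's inequality to $\exp(\lambda\sum_i(X_i-q))$ with $\lambda=\pm4t$. Each of the events $\pm\sum_i(X_i-q)>mt$ then has probability at most $e^{2mt^2-4mt^2}=e^{-2mt^2}$. □

## B The Range of the Accuracy Parameter

We show that no constant $C$ makes (1) sufficient for all $\varepsilon\in(0,1)$. Let every pair be positive with unit weight, and take $\varepsilon=1-1/n$ and $\delta=1/2$. Since $(n-1)\ln(1/\varepsilon)\le1$ and $\varepsilon\ge1/2$, the value $m=\lceil8C\rceil$ satisfies (1) for every $n$.

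For any sample, let $\mathcal C$ consist of the connected components of the graph of sampled pairs. Then $\mathrm{obj}_H(\mathcal C)=0$. At most $2m$ vertices lie in nonsingleton clusters, so $\mathrm{obj}_G(\mathcal C)\ge W-\binom{2m}2$. This exceeds $\varepsilon W=W-(n-1)/2$ for large $n$. □

## C Proof of Optimality

*Proof of Proposition 3.3.* Let $d=n-1\ge2$. Make all pairs positive, with weight one on a spanning star and zero elsewhere, so that $W=d$. Let $N_i$ count the draws of the $i$th star edge, and put $Z_i=N_i-m/d$. Let $\mathcal C$ separate the leaves with $Z_i<0$ from the remaining vertices. Since $\sum_iZ_i=0$,

$$T:=\frac{|\Delta(\mathcal C)|}{W}=\frac1m\sum_{i:\,Z_i<0}|Z_i|=\frac1{2m}\sum_{i=1}^d|Z_i|.$$

If $m\le d/2$, at least $d/2$ star edges are never drawn, and so $T\ge1/2>\varepsilon$ for every sample.

Suppose $m>d/2$. Then $\nu:=\mathbb EZ_i^2=\frac md\big(1-\frac1d\big)\ge\frac m{2d}>\frac14$. Each $Z_i$ is a sum of $m$ independent centered variables bounded by one in absolute value. Expanding the fourth power gives $\mathbb EZ_i^4\le\nu+3\nu^2\le7\nu^2$. Hölder's inequality, in the form $\mathbb EZ_i^2\le(\mathbb E|Z_i|)^{2/3}(\mathbb EZ_i^4)^{1/3}$, now yields $\mathbb E|Z_i|\ge\sqrt{\nu/7}$. Therefore

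$$\mathbb ET\ \ge\ \frac d{2m}\sqrt{\frac\nu7}\ \ge\ \sqrt{\frac d{56m}}\ \ge\ \frac{15\,\varepsilon}{\sqrt{56}}\ >\ 2\varepsilon.$$

By Cauchy–Schwarz, $\mathbb ET^2\le d^2\nu/(4m^2)\le7(\mathbb ET)^2$. A second application of Cauchy–Schwarz gives

$$\tfrac12\,\mathbb ET\ \le\ \mathbb ET-\varepsilon\ \le\ \mathbb E\big[T\,\mathbf 1_{T>\varepsilon}\big]\ \le\ \sqrt{7\Pr[T>\varepsilon]}\;\mathbb ET.$$

Hence $\Pr[T>\varepsilon]\ge1/28$. □
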